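# The price of trust: How much of each user must a curator see to certify anonymity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator would like to certify that a database is nearly $k$-anonymous without seeing anyone's full record. Existing guarantees use the distributions of single features, and they weaken exponentially with the number of features. This paper determines what is gained by showing the curator more. Suppose each of $N$ users reveals $r$ of their $d$ features, and call $T=r\min\{r,\log N\}$ the trust placed in the curator. The task is to certify that few rows have frequency below $2^{-h'}$, whenever few have frequency below $2^{-h}$. Under mild conditions on the parameters, trust of order $dh^2/(h'\log(2d/h'))$ is sufficient. It is also necessary, up to a factor $\log^4(2h'/h)$ that does not depend on $d$. In particular, telling a highly anonymous database of $n$ users from one in which almost everyone is unique takes $\Theta(d/\log(d/\log n))$ entries per row.

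## 1. Certifying anonymity from a partial view (Background)

A user is $k$-anonymous if at least $k$ rows of the database equal theirs (Sweeney, 2002). The usual way to check this is to hand the whole database to a curator. Bravo-Hermsdorff et al. (2022) asked how far the trust in that curator can be reduced. They measured privacy by the *exposure* $Q(t)$, the fraction of users whose row has frequency below $t$.

### 1.1 What single features can certify

Their curator sees each column separately. It applies composition rules such as
$$Q\Big(c\prod_j t_j\Big)\le \sum_j Q_j(t_j)+c,$$
where $Q_j$ is the exposure of column $j$. The certified threshold decays exponentially with the number of columns, even if the database is very anonymous. As a remedy they sketched a hierarchical protocol, which asks for pairs of features, then triples, and so on. They gave no bounds for it.

### 1.2 What is known about larger views

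Marginals of order $O(\sqrt{d\log(1/\delta)})$ determine the frequency of any one row to within $\delta$ (Kahn et al., 1996; Buhrman et al., 1999). For a set of $2^h$ binary rows, order $O(\sqrt{dh/\log(2d/h)})$ determines the total frequency to within a small constant. This follows from the oracle identification algorithm of Kothari (2014) and the polynomial method (Beals et al., 2001). It already gives one endpoint of our upper bound: exact marginals and a constant-factor loss in $k$.

In lossy population recovery (Dvir et al., 2012; Moitra & Saks, 2013), each user reveals each feature with probability $\rho$. Learning all frequencies to within $\delta$ then takes $\delta^{-\Theta(1/\rho)}$ users, up to factors polynomial in $d$ (Polyanskiy et al., 2017; De et al., 2017). The lower bounds there concern a single row of tiny frequency, which hardly affects the exposure.

Goldreich & Ron (2023) and Adar et al. (2023) test support size by reading few entries of each sample. Their distance treats rows that differ in few features as close. For reidentification, one differing feature is enough.

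## 2. Why count linked features (Motivation)

A shuffler hides who sent a message, but it does not hide what the message says. The number of features linked in one message is therefore a natural measure of what a user gives up.

It is also a quantity that is rationed in practice. Bacis et al. (2024) studied 5383 browser features, and one phase of their study capped each client at 40 reported values. They bounded the joint entropy using pairs of features. Rocher et al. (2019) estimate uniqueness from a model fitted to single features and pairs. The question here is what such views can guarantee with no assumption on the data.

## 3. The overall picture (What is proved)

Write thresholds as $t=2^{-h}$, so that $k$-anonymity among $n$ users corresponds to $h=\log(n/k)$ identifying bits. A fully trusted curator can certify $h$ bits. A less trusted one can certify only some $h'\ge h$. Within the parameter ranges of Section 5, the worst-case answer is as follows, with $\tilde\Theta$ hiding powers of $\log d$.

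| The curator sees | $r$ needed to lose only a factor 4 in $k$ | Bits $h'$ certified with smaller $r$ |
|---|---|---|
| all marginals of order $r$ | $\Theta\big(\sqrt{dh/\log(d/h)}\big)$ | $\tilde\Theta(dh^2/r^2)$ |
| $r$ features of each of $N\le2^r$ users | $\Theta\big(dh/(\log N\,\log(d/h))\big)$ | $\tilde\Theta(dh^2/(r\log N))$ |

### 3.1 Main contribution

Both rows come from one pair of theorems.

1. *A protocol* (Theorem 2). It learns the common rows in total variation rather than one at a time. At the same $N$, this reads a logarithmic factor fewer features than population recovery.
2. *A lower bound for every adaptive curator* (Theorem 3). We construct two populations that look alike, although almost all of one sits on $2^{h/2}$ rows and almost all of the other is spread over at least $2^{2h'}$ rows.

The bounds match up to constants when $h'=O(h)$, which covers every polynomial loss in the threshold. For larger losses a gap of $\log^4(2h'/h)$ remains.

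## 4. Setting and notation

Rows have $d$ features, each with at most $v\ge2$ possible values. They follow a distribution $p$, which may be the empirical distribution of a database. The exposure is
$$Q_p(t)=\sum_x p(x)\,\mathbf 1\{p(x)<t\}.$$
We drop the subscript when $p$ is clear. For a set of columns $J$, we write $p_J$ and $Q_J$ for the marginal and its exposure.

An *$(r,N)$-curator* has access to $N$ users with independent rows drawn from $p$. It reads at most $r$ entries of each row, adaptively and in any order. An *$(r,\infty)$-curator* is given $p_J$ exactly for all $|J|\le r$, so it can simulate any $(r,N)$-curator. In both cases put
$$\Lambda=\min\{r,\log N\},\qquad T=r\Lambda .$$

Logarithms are in base 2. We fix $\varepsilon\in(0,1/10)$, and all constants depend only on $\varepsilon$.

**Definition 1 (Certified exposure).** For $h\le h'$, a number $\widehat Q$ is an *$(h,h')$-estimate* if
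$$Q(2^{-h'})-\varepsilon\;\le\;\widehat Q\;\le\;Q(2^{-h})+\varepsilon .$$

The left inequality is the guarantee given to users. The right inequality prevents the curator from always raising an alarm. Our central question is:

> *How much trust $T$ is needed to produce an $(h,h')$-estimate for every $p$?*

The answer is stated in terms of
$$T^\star=\frac{d\,h^2}{h'\log(2d/h')},\qquad \gamma=\log\frac{2h'}{h}.$$

## 5. Certification protocol

### 5.1 Sampling the columns

The curator keeps a random set of $O(dh/h')$ columns. A user with more than $h'$ identifying bits usually still has more than $h+2$ of them on this set. Dropping columns never makes a user more identifiable.

### 5.2 Growing a tree of common rows

The curator builds a tree of common prefixes, one column per round, with fresh users in each round. Each user walks down the current tree and sends one message.

Where the tree has no confident prediction, the user reveals the next feature. Where it has one, the user reveals the feature only with a small probability. A common row can contradict only a few confident predictions. This lets the curator extrapolate to what it would have seen had every prediction been checked.

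**Theorem 2 (Trust $T^\star$ is sufficient).** *There is a constant $C$ with the following property. Suppose that*
$$h\ge\log(dv),\qquad h+2\le h'\le d,\qquad 2^{Ch}\le N\le\infty,\qquad T\ge C\,T^\star .$$
*Then some $(r,N)$-curator outputs an $(h,h')$-estimate with probability at least $1-\varepsilon$, for every $p$. It uses $2^{O(\Lambda)}$ arithmetic operations.*

### 5.3 No protocol does much better

**Theorem 3 (Trust $T^\star/\gamma^4$ is necessary).** *There is a constant $C$ with the following property. Suppose that*
$$C\gamma^2\log d\le h\le h'\le d/C,\qquad 2^h\le N\le\infty,\qquad T\le \frac{T^\star}{C\gamma^4}.$$
*Then there are distributions $X,Y,\mu,\nu$ on $\{0,1\}^d$ such that:*

1. *$X$ is supported on at most $2^{h/2}$ rows, and $Y$ is uniform on at least $2^{2h'}$ rows.*
2. *The acceptance probability of any $(r,N)$-curator differs by at most $\varepsilon$ between*
$$p=(1-\varepsilon)X+\varepsilon\mu\qquad\text{and}\qquad q=(1-\varepsilon)Y+\varepsilon\nu .$$
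*If $N=\infty$, then $p$ and $q$ have identical marginals of order $r$.*

Here $Q_p(2^{-h})\le\varepsilon+2^{-h/2}$, while $Q_q(2^{-h'})\ge1-\varepsilon-2^{-h'}$. So the curator cannot even tell whether almost nobody or almost everybody is exposed.

A row of $Y$ consists of blocks of length $b$, each with a single 1 in a random position. Shifting a group of blocks by a common random amount hides the inside of the group: a bounded test can effectively inspect only $O(\sqrt{T/b})$ groups. The relative positions within groups can therefore be drawn from a small set. Merging groups in pairs and repeating removes almost all the entropy. Duality then supplies $\mu$ and $\nu$.

## 6. Fixed database setting

When all users send all their $r$-tuples of features through the shuffler, the curator learns the exact marginals. Theorem 2 then gives a composition rule for each level of the hierarchy.

**Corollary 4 (Composition rule of order $r$).** *Let $h\ge\log(dv)$, $h+2\le h'\le d$ and $r^2\ge CT^\star$. If $p$ and $q$ have the same marginals of order $r$, then*
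$$Q_q(2^{-h'})\le Q_p(2^{-h})+2\varepsilon .$$

This is an inverse-square law: up to logarithms, doubling $r$ divides the certified number of bits by four. The matching examples can be taken to be actual databases.

**Proposition 5 (Finite databases).** *Assume the hypotheses of Theorem 3 with $N=\infty$, and let $n\ge C\max\{2^{h'},(2ed/r)^{2r}\}$. There are two databases of $n$ users with identical marginals of order $r$, one with $Q(2^{-h})\le4\varepsilon$ and the other with $Q(2^{-h'})\ge1-4\varepsilon$.*

The size must be exponential in $r$, because marginals of order $r>\log n$ determine the whole database (Kahle, 2010).

## 7. Statistical database setting

### 7.1 One message per user

When each user reveals only $r$ entries in total, the square-root saving is limited by the size of the population.

**Corollary 6 (Entries per row).** *There are absolute constants $\alpha,C>0$ such that the following holds for large $n$ and $C\log n\le d\le n^{1/C}$. A curator may read $r$ entries in each row of an $n\times d$ binary database. It must distinguish, with probability $2/3$, between two cases:*

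- *at least 99% of the users are $n^{1-\alpha}$-anonymous;*
- *at least 99% of the users are unique.*

*The least $r$ for which this is possible is $\Theta\big(d/\log(d/\log n)\big)$.*

### 7.2 Comparison with Shannon entropy

Fingerprinting studies usually report entropy. Unlike the exposure, entropy cannot be estimated within a constant factor from marginals of order $o(d)$, even exact ones.

**Proposition 7 (Entropy needs more trust).** *Let $r\le d$ and $1\le h\le r\log(ed/r)$. There are $p,q$ on $\{0,1\}^d$ with the same marginals of order $r$ such that*
$$H(p)\le h+1,\qquad H(q)\ge \frac{dh}{r\log(ed/r)} .$$

## 8. Extensions

### 8.1 Local suppression

When all columns are kept, the tree also lists rows that may be released. At most an $\varepsilon$ fraction of users have a listed row of frequency below $2^{-h-2}$. At most an $\varepsilon$ fraction have an unlisted row of frequency at least $2^{-h}$. Both bounds are proved in Appendix B.5.

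### 8.2 What remains open

We have not determined the right power of $\gamma$, or the best exponent in the condition $N\ge2^{Ch}$. The protocol also uses one round per retained column, and we do not know how many rounds are needed.

## 9. Coda

These bounds are worst-case, and they concern curators that read features. Protocols based on hashing whole rows or on secure computation lie outside the model. A cap on $r$ limits what is disclosed, but it is not itself a privacy guarantee. Within the model, a method that gives informative risk estimates with much less trust than $T^\star$ must rely on some property of the population, and that property should be stated with the estimate.

## A. Random columns keep exposed users exposed

The following is a version, for exposure, of the sampling lemma of Nisan & Zuckerman (1996) and Vadhan (2004).

**Lemma 8 (Column sampling).** *There is a constant $C_0\ge1$ with the following property. Let $h\ge\log(dv)$, and let $J$ be a uniformly random set of $D\ge C_0dh/h'$ columns. Then*
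$$\mathbb E\,Q_J(2^{-h-2})\ge Q(2^{-h'})-\varepsilon .$$

*Proof.* Draw $x\sim p$ and put $I_j=-\log p(x_j\mid x_{<j})$. Then $I=\sum_jI_j=-\log p(x)$. Let $I_J=\sum_{j\in J}I_j$ and $\lambda=\log(3/\varepsilon)$. We exclude three events.

First, some $I_j$ exceeds $h+\lambda$ with probability at most $dv2^{-h-\lambda}\le\varepsilon/3$.

Second, for each fixed $J$,
$$\mathbb E\big[p_J(x_J)2^{I_J}\big]\le\sum_xp_J(x_J)\prod_{j\notin J}p(x_j\mid x_{<j})=1,$$
where conditional laws on null prefixes are chosen arbitrarily. So $p_J(x_J)>2^{\lambda-I_J}$ with probability at most $\varepsilon/3$.

Third, fix $x$ with $I>h'$ and all $I_j\le h+\lambda$. Over the choice of $J$, the sum $I_J$ has mean $DI/d\ge C_0h$ and variance at most $(h+\lambda)DI/d$. By Chebyshev's inequality, $I_J<C_0h/2$ with probability at most $4(h+\lambda)/(C_0h)\le\varepsilon/3$, for large $C_0$.

Outside these events, $p(x)<2^{-h'}$ implies $p_J(x_J)\le2^{\lambda-C_0h/2}<2^{-h-2}$. ∎

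## B. Analysis of the tree

**Proposition 9 (Learning the common rows).** *There is a constant $C_1$ with the following property. Let $p$ have $D$ columns, with $\log(Dv)\le h\le D$. Let $\Lambda$ be any number satisfying*
$$C_1h\le\Lambda\le\min\{r,\log N\},\qquad r\Lambda\ge \frac{C_1Dh}{\log(2D/h)} .$$
*Then some $(r,N)$-curator outputs an $(h,h+2)$-estimate with probability at least $1-\varepsilon$.*

Trees with few wrong predictions are a standard source of quantum speedups (Kothari, 2014; Lin & Lin, 2016). Extrapolating on a tangent disc comes from population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017; De et al., 2017). Here the extrapolation is applied to the whole tree at once, while the tree is being learned.

Set
$$t=2^{-h-1},\qquad B=\max\{2,(D/h)^{1/4}\},\qquad m=1+\Big\lfloor\frac{h+1}{\log B}\Big\rfloor,$$
$$\rho=\min\Big\{\frac13,\frac r{12D}\Big\},\qquad K=\Big\lceil \frac{C_2m}{\rho}\Big\rceil .$$
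We choose $C_2$ large, and then $C_1$ large in terms of $C_2$.

We have $\log B\ge\frac15\log(2D/h)$ and $\log(2D/h)\le h$. Hence $m=O(h/\log(2D/h))$, and $K=O(m+mD/r)$. Also $r\ge C_1h$, and $r^2\ge r\Lambda\ge\frac12C_1h^2\sqrt{D/h}$. Therefore
$$m\le K\le\Lambda/100,\qquad B(h+1)+2\le r/2. \tag{1}$$

### B.1 Models and walks

A *model* is a tree of prefixes $u$ with weights $\hat p(u)\ge0$. An internal node $u$ has a child $ua$ for each value $a$ of the next feature. It also has a *default value* $a_u$ and a number $\pi_u\in[0,1]$. We require three properties.

- **(M1)** The root has weight 1. An internal node has weight at least $t$, equal to the total weight of its children.
- **(M2)** If $\pi_u>0$, every child of $u$ has weight at most $(1-1/B)\hat p(u)$.
- **(M3)** If $\pi_u<1$, every child other than $ua_u$ has weight at most $\hat p(u)/B$.

For $z\in[0,1]$, the *$z$-walk* of a row $x$ starts at the root. At an internal node $u$ of depth $j-1$, it makes a *forced* step to $ux_j$ with probability $\pi_u$. Otherwise it moves to $ux_j$ with probability $z$, and to $ua_u$ with probability $1-z$.

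An unforced step with $x_j\ne a_u$ is a *surprise*, which is either *followed* or *ignored*. By (M1)–(M3), a walk has at most $1+B(h+1)$ forced steps and at most $m$ followed surprises.

Let $P_u(z)$ be the probability that the $z$-walk of $x\sim p$ visits $u$. This is a polynomial in $z$. It satisfies $P_u=\sum_aP_{ua}$ at internal nodes, and $P_u(1)=p(u)$, the true frequency of the prefix.

Let $\Omega$ be the closed complex disc with diameter $[0,3/2]$. We claim that
$$|z|^m\sum_{\text{leaves }u}|P_u(z)|\le6^m\qquad(z\in\Omega). \tag{2}$$

Take $z\ne0$ and put $y=|1-z|$. On $\Omega$ we have $|z|^2\le\frac32\operatorname{Re}z$. So $1-y^2\ge|z|^2/3$, and $1-y\ge|z|^2/6$.

A history of the walk with $f$ followed and $i$ ignored surprises has weight $cz^f(1-z)^i$, with $c\ge0$. The weights of all histories sum to 1 at the real parameter $1-y$. Since $f\le m$ and $|z|\ge1-y$, their absolute values at $z$ sum to at most $(|z|/(1-y))^m$. This proves (2).

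### B.2 Extrapolating from $z=\rho$ to $z=1$

The map
$$z(\zeta)=\frac{\rho(1+\zeta)}{1-(1-4\rho/3)\zeta}$$
sends the closed unit disc onto $\Omega$. It has $z(0)=\rho$ and $z(\zeta_1)=1$, where
$$\zeta_1=\frac{1-\rho}{1-\rho/3}\le e^{-2\rho/3}.$$

For a polynomial $P$, expand $H(\zeta)=z(\zeta)^mP(z(\zeta))=\sum_nH_n\zeta^n$. Define the linear functionals
$$\mathcal L_0P=\sum_{n<K}H_n\big(\zeta_1^n-\zeta_1^{2K-n}\big),\qquad \mathcal LP=\mathcal L_0P+(1-\mathcal L_01)\,P(\rho).$$
Then $\mathcal L1=1$. Moreover,
$$P(1)-\mathcal L_0P=\zeta_1^K\sum_nH_n\zeta_1^{|n-K|}.$$
The last sum is the Poisson integral at $\zeta_1$ of $\zeta^{-K}H(\zeta)$ on the unit circle. Hence
$$|P(1)-\mathcal L_0P|\le\zeta_1^K\max_\Omega|z^mP|.$$
In particular, $|1-\mathcal L_01|\le(3/2)^m\zeta_1^K\le1$.

Apply this to $P=\sum_u\pm P_u$, summed over leaves, and use (2). For every model and large $C_2$,
$$\sum_{\text{leaves }u}|\mathcal LP_u-p(u)|\le2\cdot6^me^{-2\rho K/3}\le\varepsilon/10. \tag{3}$$

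### B.3 Interviewing a user

At the start of round $j$, call a leaf *active* if it has depth $j-1$ and weight at least $t$. For an active leaf $u$ and a value $a$, let $G_{u,a}(z)$ be the probability that the $z$-walk reaches $u$ and $x_j=a$. The curator estimates $\mathcal LG_{u,a}$ and $\mathcal L(zG_{u,a})$ as follows.

A fresh user walks down the tree. On a forced step, the feature is read and followed. On an unforced step, it is read with probability $\rho$. If this reveals a surprise, a fair coin decides whether to follow it. In all other cases the user moves to the default child. On reaching an active leaf, the user reveals $x_j$.

Suppose $f$ revealed surprises were followed and $i$ revealed surprises were ignored. Put
$$w(z)=(2z/\rho)^f(2-2z/\rho)^i .$$
At a surprise, the weighted probability of following is $\frac\rho2\cdot\frac{2z}\rho=z$. That of ignoring is $1-\rho+\frac\rho2(2-\frac{2z}\rho)=1-z$. Therefore
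$$\mathbb E\big[w(z)\,\mathbf 1\{\text{the user reaches }u,\ x_j=a\}\big]=G_{u,a}(z).$$
Replacing $w(z)$ by $\mathcal Lw$ or $\mathcal L(zw)$ gives unbiased estimators of the two quantities.

These estimators are bounded. Let $P$ be $w$ or $zw$, so that $|P(\rho)|\le2^m$. If $i\ge K$, then $H$ vanishes to order $K$ at 0, and $\mathcal L_0P=0$.

Otherwise, on $|\zeta|=1/2$ we have $|z|\le3\rho\le1$, so $|H|\le6^m8^K$. Cauchy's estimate gives $|H_n|\le2^n6^m8^K$. In both cases, by (1),
$$|\mathcal LP|\le6^m16^K+2^m\le2^{\Lambda/12}.$$

If an interview would need more than $r/2$ unforced reads, it is stopped and contributes 0. By (1), at most $r$ entries are then read in total. Since $\rho D\le r/12$, stopping has probability at most $(e/6)^{r/2}\le2^{-\Lambda/2}$. It therefore adds bias at most $2^{-5\Lambda/12}$.

Each round uses $\lfloor2^\Lambda/D\rfloor$ users and estimates at most $2v/t$ quantities. Recall that $Dv\le2^h$ and $\Lambda\ge C_1h$. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$ all estimates in all rounds have error at most $2^{-\Lambda/4}$. We assume this from now on.

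### B.4 Extending the model

The curator now makes each active leaf $u$ internal. For any candidate pair $(a_u,\pi)$, the children would have
$$P_{ua}=\big(\pi+(1-\pi)z\big)G_{u,a}+\mathbf 1\{a=a_u\}\,(1-\pi)(1-z)\sum_{a'}G_{u,a'} .$$
So the curator has an estimate of $\mathcal LP_{ua}$ that is affine in $\pi$ and has error at most $\delta=3v2^{-\Lambda/4}$. Adding $\delta$ and taking the positive part gives a number $s_a\ge0$ with
$$\mathcal LP_{ua}\le s_a\le(\mathcal LP_{ua}+2\delta)_+ .$$
Put $S=\sum_as_a$ and $\hat p(ua)=\hat p(u)s_a/S$.

For every candidate pair, this is well defined and preserves the invariant
$$\hat p(u)\le\mathcal LP_u+2\delta|u|\qquad\text{whenever }\hat p(u)>0. \tag{4}$$
The invariant holds at the root because $\mathcal L1=1$. At an active leaf,
$$S\ge\mathcal LP_u\ge\hat p(u)-2\delta|u|>0,$$
since $2\delta D<t$. Thus $\hat p(ua)\le s_a+2\delta|u|$, which gives (4) for $ua$ when $s_a>0$.

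It remains to choose the pair. Start with $\pi=1$, where the default value is irrelevant. If (M2) holds, keep this choice.

Otherwise let $ua_u$ be the heaviest child. Lower $\pi$ continuously until that child's share of $\hat p(u)$ equals $1-1/B$, or until $\pi=0$. In either case the other children have total share at most $1/B\le1-1/B$. So (M2) and (M3) hold.

### B.5 The estimate

After $D$ rounds there are at most $Dv/t$ leaves. Both $p$ and $\hat p$ are probability distributions on them. By (3) and (4), their total variation distance is
$$\eta=\sum_{\text{leaves }u}(\hat p(u)-p(u))_+\le\frac\varepsilon{10}+\frac{2\delta D^2v}{t}\le\frac\varepsilon3 .$$

Let $A$ be the set of leaves of weight at least $t$. These are all full rows. The curator outputs $\widehat Q=1-\hat p(A)$.

A row of $A$ with $p<t/2$ satisfies $p\le\hat p-p$. Such rows have total frequency at most $\eta$, so $\widehat Q\ge Q(t/2)-2\eta$.

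A leaf outside $A$ that is a prefix of a row of frequency at least $2t$ satisfies $p\le2(p-\hat p)$. Such leaves have total frequency at most $2\eta$, so $\widehat Q\le Q(2t)+3\eta$. This proves Proposition 9. ∎

## C. Sufficient trust (Theorem 2)

*Proof.* We have $r^2\ge T\ge CT^\star\ge Ch^2/2$ and $\log N\ge Ch$. So $\Lambda/h$ exceeds any given constant when $C$ is large.

Take $C_0$ from Lemma 8 with error $\varepsilon/3$, and put $D=\min\{d,\lceil C_0dh/h'\rceil\}$. Then $h\le dh/h'\le D\le2C_0dh/h'$, so
$$\frac{Dh}{\log(2D/h)}\le2C_0T^\star .$$

For a uniformly random set $J$ of $D$ columns,
$$\mathbb E\,Q_J(2^{-h-2})\ge Q(2^{-h'})-\varepsilon/3 .$$
This is Lemma 8 if $D<d$, and it follows from $h'\ge h+2$ if $D=d$. Also $Q_J(2^{-h})\le Q(2^{-h})$ for every $J$, because $p_J(x_J)\ge p(x)$.

Draw a large constant number $L$ of independent sets $J$. Run Proposition 9 on each, with separate users, parameter $\Lambda/2$ and error $\varepsilon/(3L)$. By Hoeffding's inequality for the values $Q_J(2^{-h-2})$, the average output is an $(h,h')$-estimate with probability at least $1-\varepsilon$.

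The numbers of users, nodes and Taylor coefficients are all $2^{O(\Lambda)}$. Choosing each $\pi_u$ means solving a piecewise linear equation with $O(v)$ pieces. This gives the operation count. ∎

## D. Necessary trust (Theorem 3)

Let $\mathcal G$ be the convex hull of the $[-1,1]$-valued functions computed by decision trees of depth at most $r$.

A *test* is a function $f$ on a Boolean cube with $|f|\le1$ and $f/W\in\mathcal G$, where $W=4N/\varepsilon$. If $N=\infty$, any finite $W$ is allowed. We identify $f$ with its multilinear extension. Setting some variables equal to each other turns a test into a test.

### D.1 Parameters

Let $\ell=\log(2d/h)$ and $\ell'=\log(2d/h')$. Since $\ell=\ell'+\gamma-1$, we have $\gamma\le\ell\le\gamma\ell'$. Put
$$b=\Big\lfloor\frac{d\ell'}{4h'}\Big\rfloor,\qquad s=\Big\lfloor\frac h{8\ell'}\Big\rfloor,\qquad\tau=\Big\lfloor\frac h{1000\,\gamma\ell}\Big\rfloor .$$
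For large $C$, the hypotheses give $\ell'\le\log b\le2\ell'$, $b\ge4$, $s\ge1$ and $\tau\ge C\gamma/2000$.

Let $g$ be the least integer for which $w=s2^g\ge2h'/\ell'$. Then $w\le4h'/\ell'$ and $1\le g\le6\gamma$. Consequently,
$$wb\le d,\qquad b^w\ge2^{2h'},\qquad b^s\le2^{h/4},\qquad(ed/\tau)^{\tau g}\le2^{h/4}. \tag{5}$$
The last inequality uses $\log(ed/\tau)\le\ell+\log(1000e\gamma\ell)\le15\ell$.

Finally, $\tau^2b=\Omega\big(dh^2\ell'/(h'\gamma^2\ell^2)\big)=\Omega(T^\star/\gamma^4)$. So for large $C$,
$$T\le\tau^2b/576. \tag{6}$$

### D.2 Tests grow slowly near the origin

**Lemma 10 (Growth of a test).** *If $f$ is a test and $z$ is a complex vector with all $|z_j|\le4/b$, then $|f(z)|\le e^{\tau/4}$.*

*Proof.* Put $x=4/b$, so that $\sqrt{Tx}\le\tau/12$ by (6). Write $z_j=\sin^2(\alpha_j+i\beta_j)$ with $\alpha_j,\beta_j$ real. Then $\beta_j^2\le\sinh^2\beta_j\le|z_j|\le x$.

Consider the entire function
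$$F(\zeta)=f\big((\sin^2(\alpha_j+\zeta\beta_j))_j\big).$$
It satisfies $F(i)=f(z)$, and $|F|\le1$ on the real line.

By induction on depth, the extension of a depth-$r$ tree is bounded at a point $z'$ by $\max_j(|z'_j|+|1-z'_j|)^r$. Also $|\sin\omega|^2+|\cos\omega|^2=\cosh(2\operatorname{Im}\omega)$. Hence $|F|\le W\cosh^r(2y\sqrt x)$ on the strip $0\le\operatorname{Im}\zeta\le y$. The three-lines theorem gives, for every $y\ge1$,
$$\ln|f(z)|\le\frac{\ln W+r\ln\cosh(2y\sqrt x)}{y}.$$

If $\Lambda=r$, let $y\to\infty$. The bound becomes $2r\sqrt x=2\sqrt{Tx}\le\tau/4$.

Otherwise $\Lambda=\log N\ge h\ge\tau$, and $\ln W\le\Lambda$ for large $C$. Take $y=\Lambda/\sqrt{Tx}\ge1$ and use $\ln\cosh u\le u^2/2$. The bound is at most $\Lambda/y+2rxy=3\sqrt{Tx}\le\tau/4$. ∎

### D.3 Random shifts hide what is inside a group

Arrange $wb$ of the columns into $w$ blocks indexed by $\mathbb Z_b$, and set the other columns to 0. A *pattern* $a\in\mathbb Z_b^w$ represents the row whose $i$-th block has a single 1, in position $a_i$.

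Suppose the blocks are partitioned into groups. To *shift* a pattern, choose an independent uniform element of $\mathbb Z_b$ for each group, and add it to every $a_i$ in that group.

**Lemma 11 (Hiding).** *Suppose two random patterns have the same law on every union of at most $\tau$ groups. After shifting, the expectations of any test on the two differ by at most $2^{1-\tau/2}$.*

The proof truncates a Taylor series in the density of ones, as Pednekar & Podder (2026) do for composition with OR. We need exactly one 1 per block. For this we adapt an averaging device of Ortega-Cerdà et al. (2009).

*Proof.* Write the test as $f=\sum_Sc_S\prod_{(i,y)\in S}x_{i,y}$, and fix a pattern $a$. Let $n_k(S,a)$ be the number of distinct values $y-a_i$ with $(i,y)\in S$ and $i$ in group $k$. Let $\kappa(S)$ be the number of groups that $S$ meets.

After shifting, the monomial $S$ equals 1 with probability $b^{-\kappa(S)}$ if all $n_k\le1$. Otherwise it is always 0. So the expectation of $f$ is $R_a(1)$, where
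$$R_a(z)=\sum_Sc_S\,(z/b)^{\kappa(S)}\,\mathbf 1\{n_k(S,a)\le1\text{ for all }k\}.$$

To bound $R_a$, substitute $x_{i,y}=x'_{k,\,y-a_i}$ for each block $i$ in group $k$. This gives a test in the variables $x'$. At the point where $x'_{k,y}=\theta_k$ for all $y$, its multilinear extension equals
$$\sum_Sc_S\prod_k\theta_k^{\,n_k(S,a)}. \tag{7}$$

Let $\xi_k=2e^{i\phi_k}$, where the $\phi_k$ are independent with density $(1+\cos\phi)/2\pi$. Then $\mathbb E\xi_k=1$, and $\mathbb E\xi_k^n=0$ for $n\ge2$. With $\theta_k=z\xi_k/b$, the expectation of (7) is therefore $R_a(z)$. Lemma 10 gives $|R_a(z)|\le e^{\tau/4}$ for $|z|\le2$.

By Cauchy's estimate, the coefficient of $z^n$ in $R_a$ is at most $2^{-n}e^{\tau/4}$ in absolute value. It is also a sum of terms that each depend on $a$ through only $n$ groups. For $n\le\tau$, it thus has the same expectation under both random patterns. The remaining coefficients contribute a difference of at most $2\cdot2^{-\tau}e^{\tau/4}\le2^{1-\tau/2}$. ∎

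### D.4 Removing the entropy

Let $Y$ be the law of the row of a uniform pattern. By (5), it is uniform on at least $2^{2h'}$ rows.

**Lemma 12 (A small population that passes every test).** *There is a distribution $X$ on at most $2^{h/2}$ rows such that $|\mathbb E_Xf-\mathbb E_Yf|\le\varepsilon$ for every test $f$.*

*Proof.* For each $w'\le w$, some distribution on $\mathbb Z_b^{w'}$ is uniform on every set of at most $\tau$ coordinates and has support size at most $(ed/\tau)^\tau$. This follows from Carathéodory's theorem, applied to the monomials of degree at most $\tau$ in the $w'b\le d$ indicator variables.

For $0\le i\le g$, let the *level-$i$ groups* be the consecutive runs of $2^i$ blocks. We construct random patterns $a^{(i)}$ that take at most $(ed/\tau)^{\tau i}$ values. Let $X_i$ be the law of $a^{(i)}$ after shifting the level-$i$ groups. Start with $a^{(0)}=0$, so that $X_0=Y$.

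Shifting the level-$i$ groups is equivalent to two independent operations:

1. Add an independent uniform *offset* to the right half of each level-$(i+1)$ group.
2. Shift the level-$(i+1)$ groups.

Replace the vector of offsets by one drawn, independently of $a^{(i)}$, from the small-support distribution above. Let $a^{(i+1)}$ be $a^{(i)}$ with these offsets added.

The replacement does not change the law on any $\tau$ groups of level $i+1$. By Lemma 11, $|\mathbb E_{X_i}f-\mathbb E_{X_{i+1}}f|\le2^{1-\tau/2}$.

Take $X=X_g$. There are $s$ groups at level $g$, so by (5) its support has size at most $b^s(ed/\tau)^{\tau g}\le2^{h/2}$. The total error is at most $6\gamma\,2^{1-\tau/2}$. This is at most $\varepsilon$ because $\tau\ge C\gamma/2000$. ∎

### D.5 From tests to curators

The last step is the duality between polynomial approximation and indistinguishability (Bogdanov et al., 2016).

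*Proof of Theorem 3.* Let $\eta=\varepsilon/N$, with $\eta=0$ if $N=\infty$. For $G\in\mathcal G$, write $\operatorname{osc}G=\max G-\min G$. With $p$ and $q$ as in the theorem, the minimax theorem gives
$$\min_{\mu,\nu}\max_{G\in\mathcal G}\big(\mathbb E_pG-\mathbb E_qG\big)=\max_{G\in\mathcal G}\Big[(1-\varepsilon)(\mathbb E_XG-\mathbb E_YG)-\varepsilon\operatorname{osc}G\Big].$$

If $\operatorname{osc}G\le\eta$, the bracket is at most $\eta$. Otherwise
$$f=\frac{2G-\max G-\min G}{\operatorname{osc}G}$$
is a test. Lemma 12 then gives $\mathbb E_XG-\mathbb E_YG\le\frac\varepsilon2\operatorname{osc}G$, and the bracket is negative. Since $\mathcal G=-\mathcal G$, some $\mu,\nu$ satisfy
$$|\mathbb E_pG-\mathbb E_qG|\le\eta\qquad\text{for all }G\in\mathcal G .$$

If $N=\infty$, this says that all marginals of order $r$ agree.

If $N$ is finite, change the users from $p$ to $q$ one at a time. Once the other rows and the curator's coins are fixed, acceptance is a depth-$r$ decision tree in the remaining row. Each change moves the acceptance probability by at most $\eta$, for a total of at most $\varepsilon$. ∎

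## E. Consequences (Sections 6 and 7)

*Proof of Corollary 4.* The $(r,\infty)$-curator of Theorem 2 has the same output law under $p$ and $q$. With probability at least $1-2\varepsilon>0$, its output is an $(h,h')$-estimate for both. ∎

*Proof of Proposition 5.* Draw $\lfloor(1-\varepsilon)n\rfloor$ independent rows from each of $p$ and $q$. For $1\le|S|\le r$, let $\Delta_S$ be the difference between the two counts of rows that equal 1 throughout $S$. It has mean 0, so $\mathbb E|\Delta_S|\le\sqrt n$.

Consider the indicator rows of the sets $U\subseteq S$, with signs $(-1)^{|S\setminus U|}$. Their signed count is 1 for $S$ and 0 for every other set. We can therefore cancel $\Delta_S$ by adding $|\Delta_S|$ copies of the positive rows to one database and of the negative rows to the other.

Doing this for all $S$ makes the marginals of order $r$ equal. Both databases gain the same number of rows, at most $(2ed/r)^r\sqrt n\le n/\sqrt C$ in expectation.

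For large $C$, Markov's and Chebyshev's inequalities show that the following hold together with positive probability:

- The additions number at most $\varepsilon n$ per database.
- At most $2\varepsilon n$ rows were drawn from each of $\mu$ and $\nu$.
- The rows drawn from $Y$ have squared frequencies summing to at most $10(1/n+2^{-2h'})$.

Pad both databases to $n$ users with zero rows. The first has
$$Q(2^{-h})\le3\varepsilon+1/n+2^{-h/2}\le4\varepsilon .$$
In the second, at most $2^{h'}$ distinct rows have frequency at least $2^{-h'}$. By Cauchy–Schwarz, their total frequency is at most
$$3\varepsilon+1/n+\sqrt{10(2^{h'}/n+2^{-h'})}\le4\varepsilon .\qquad∎$$

*Proof of Corollary 6.* Take $\varepsilon=10^{-4}$ and $h=\alpha\log n$.

For the upper bound, use Theorem 2 with $h'=h+2$ and $N=\lfloor n^{1/3}\rfloor$. Choose $\alpha$ small enough that its condition on $N$ holds. Sample $N$ rows with replacement, and give up if a row is chosen twice, which has probability $o(1)$.

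Here $T^\star=O(d\log n/\log(d/\log n))$. So it suffices to take $r$ to be a large multiple of $d/\log(d/\log n)$, which exceeds $\log N$. The first case has $Q(2^{-h})\le0.01$, and the second has $Q(2^{-h'})\ge0.99$. The estimate separates them.

For the lower bound, use Theorem 3 with $h'=\log n$ and $N=n$. Now $\gamma$ is constant and $T\le r\log n$. The theorem therefore applies when $r$ is at most a small multiple of $d/\log(d/\log n)$.

Draw the $n$ rows independently from $p$ or from $q$. Under $p$, the expected fraction of users who are not $n^{1-\alpha}$-anonymous is at most $\varepsilon+2^{-h/2}$. Under $q$, the expected fraction who are not unique is at most $\varepsilon+1/n$. By Markov's inequality, each database falls in its intended case with probability at least $0.98$. A successful curator would then distinguish $p$ from $q$ with advantage at least $1/4$, contradicting Theorem 3. ∎

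*Proof of Proposition 7.* Let $U$ be uniform on $\{0,1\}^d$. By Carathéodory's theorem, some $U'$ supported on at most $(ed/r)^r$ rows has the same marginals of order $r$. Put $\beta=h/(r\log(ed/r))$, and let $\delta_0$ be the point mass at the zero row. Take
$$p=(1-\beta)\delta_0+\beta U',\qquad q=(1-\beta)\delta_0+\beta U .$$
Then $H(p)\le1+\beta H(U')\le h+1$. By concavity of entropy, $H(q)\ge\beta d$. ∎
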